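\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\borel}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\title{Counting the Robust Attractors of\\ Diffusion Fr\'echet Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local minima of the diffusion Fr\'echet function of a distribution on
$\real^d$, which are the modes of its Gaussian smoothing, summarize the
distribution by sub-communities. Wasserstein stability guarantees that
sufficiently pronounced minima survive noise. We ask how many minima such a
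guarantee can protect. Fix a scale and use its bandwidth as the unit of length.
Let $N_d(\eps)$ be the largest number of local minima of relative depth at least
$\eps$ that a distribution can force on every distribution within
$1$-Wasserstein distance $\eps$ of it. With $L=\log(1/\eps)\to\infty$, we prove
that $\log N_d(\eps)=(1+o(1))(L+d\log L)$ uniformly for $d\le 2L$, and that
$\log N_d(\eps)$ has order $L\log L$ for all larger $d$. Thus the worst case over
all dimensions is $\eps^{-\Theta(\log\log(1/\eps))}$, far above the $1/\eps$
given by well separated clusters. For $d>2L$ we determine the order of
$\log N_d(\eps)$, but not its leading constant.

The lower bound comes from an explicit perturbation of the uniform distribution
on a sphere. The upper bounds hold for critical points of every index. They
rest on an information-theoretic estimate showing that the critical points of
depth at least $h$, for small $h$, lie near a bounded number of manifolds of
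dimension about $2\log(1/h)$, whatever the ambient dimension.
\end{abstract}

\section{Introduction}

A multiscale descriptor of data is useful to the extent that its features can
be told apart from noise. D\'iaz Mart\'inez, Lee, Kim and Mio \cite{dlkm}
introduced such a descriptor, the \emph{diffusion Fr\'echet function}
$V_{\alpha,t}$ of a probability measure $\alpha$ on $\real^d$ at scale $t>0$. It
is the mean squared diffusion distance from a point to the data, and it has the
closed form
\begin{equation}\label{E:frechet}
V_{\alpha,t}(x)=\frac{2}{(8\pi t)^{d/2}}
\left(1-\int_{\real^d}e^{-\|x-y\|^2/8t}\,d\alpha(y)\right).
\end{equation}
They interpret the local minima of $V_{\alpha,t}$, the attractors of its negative
gradient flow, as sub-communities. To support this use, they prove that
$V_{\alpha,t}$ and its gradient field are stable with respect to the Wasserstein
distance $W_1$. This paper determines how much structure such a stability
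theorem can certify.

We call the integral in \eqref{E:frechet} the \emph{depth} of $x$. It is the
fraction by which $V_{\alpha,t}(x)$ falls below its value at infinity. We measure
lengths in units of the bandwidth $2\sqrt t$. Let $N_d(\eps)$ be the largest
number $N$ for which there is a distribution $\alpha$ on $\real^d$ such that
every $\beta$ with $W_1(\alpha,\beta)\le\eps$ has at least $N$ attractors of
depth at least $\eps$. If each sub-community had to own a share $\eps$ of the
mass, then $N_d(\eps)$ would be about $1/\eps$. We show that this holds, up to a
factor $\eps^{o(1)}$, only in low dimensions. With $L=\log(1/\eps)$ and
$\eps\to0$,
\begin{align}
\log N_d(\eps)&=(1+o(1))\,(L+d\log L)
&&\text{if } d\le 2L, \label{E:main1}\\
(2-o(1))\,L\log L&\le\log N_d(\eps)\le C\,L\log L
&&\text{if } d>2L. \label{E:main2}
\end{align}
The error terms are uniform in $d$ and $C$ is an absolute constant. Hence there
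are distributions with superpolynomially many attractors, all protected by the
stability theorem of \cite{dlkm}, and no other stability theorem can protect
more than $\eps^{-C\log\log(1/\eps)}$ attractors of that depth. The upper bounds
count saddles and maxima as well, and make no assumption on the support of
$\alpha$. We also treat a small fixed depth $h$, in dimensions
$d\ge2\log(1/h)$. As $\eps\to0$, the count then grows polylogarithmically in
$1/\eps$, with an exponent between $2\log(1/h)-3$ and $2\log(1/h)+1$.

The attractors of $V_{\alpha,t}$ are the modes of a Gaussian mixture, and these
have mostly been counted in terms of the number of components. Edelsbrunner,
Fasy and Rote \cite{efr} studied the extra mode at the center of a simplex and
used products to obtain superlinearly many modes. Am\'endola, Engstr\"om and
Haase \cite{aeh} and Nguyen \cite{nguyen} bounded the number of nondegenerate
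critical points, and Am\'endola and Rodriguez \cite{ar} proved that a finite
mixture has finitely many modes. For our question, powers of a fixed
configuration give only powers of $1/\eps$. In the other direction, replacing
$\alpha$ by a sample and applying the bounds of \cite{aeh,nguyen} gives only
$\exp(\eps^{-O(1)})$ prominent modes. Lee, Li, Musco, Phillips and Tai
\cite{llmpt} combined Taylor truncation with dimension reduction to find an
approximate global mode. We use a covering of the deep points similar to theirs,
but their reduction concerns the maximum value rather than the number of modes.
Closest in spirit is the work of Buhovsky, Polterovich, Polterovich, Shelukhin
and Stojisavljevi\'c \cite{bppss}, who bound the number of zeros of an analytic
map after discarding oscillations smaller than $\eps$. Their bounds are powers
of $\log(1/\eps)$ whose exponents and constants depend on the ambient dimension.
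Removing that dependence is the main difficulty in \eqref{E:main2}.

Section \ref{S:robust} sets up the counting problem, and Section \ref{S:example}
constructs the example. Section \ref{S:low} shows how a small random perturbation
of the data removes most critical points, and Section \ref{S:high} makes this
estimate independent of the dimension. Section \ref{S:count} combines the bounds
and applies them to finite samples. Section \ref{S:remarks} discusses what
remains open.

\section{Robust Attractors}\label{S:robust}

Rescaling reduces every scale to $t=1/4$, which we now fix and omit from the
notation. The letters $C$ and $c$ denote positive absolute constants that may
change from line to line. For $z,z'\in\cplx^d$, the product $z\cdot z'$ is
bilinear and $\|z\|$ is the Hermitian norm. For a finite signed measure $\lambda$
on $\real^d$, define the entire function
\[
f_\lambda(z)=\int e^{-(z-y)\cdot(z-y)/2}\,d\lambda(y).
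\]
On $\real^d$ it tends to zero at infinity. For $a,b\in\real^d$, direct estimation
of the integrand gives
\begin{equation}\label{E:growth}
|f_\lambda(a+ib)|\le e^{\|b\|^2/2}f_{|\lambda|}(a),\qquad
\|\nabla f_\lambda(a+ib)\|\le 2e^{\|b\|^2}\,|\lambda|(\real^d).
\end{equation}

Let $\borel_1(\real^d)$ be the set of probability measures with finite first
moment. For $\alpha\in\borel_1(\real^d)$, the depth of $x$ is $f_\alpha(x)$. By an
\emph{attractor} of $\alpha$ we mean a local minimizer of $V_\alpha$, that is, a
local maximizer of $f_\alpha$. In this normalization, Theorem~1 of \cite{dlkm}
states that
\begin{equation}\label{E:stability}
\sup_{x\in\real^d}|f_\alpha(x)-f_\beta(x)|\le e^{-1/2}\,W_1(\alpha,\beta).
\end{equation}

The following definition applies Donoho's idea \cite{donoho} of minimizing a
count of modes over a neighborhood of a distribution.

\begin{definition}
For $0<\eps\le h<1$, set
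\[
N_d(h,\eps)=\sup_{\alpha\in\borel_1(\real^d)}\ \min_{W_1(\alpha,\beta)\le\eps}
\#\{\text{attractors $x$ of $\beta$ with } f_\beta(x)\ge h\}.
\]
Define $N^*_d(h,\eps)$ in the same way, counting all critical points of $f_\beta$
of depth at least $h$, with the count taken to be $\infty$ if one of them is
degenerate. When $h=\eps$, we write $N_d(\eps)$ and $N^*_d(\eps)$.
\end{definition}

Clearly $N_d\le N^*_d$. We bound $N^*_d$ from above, and we bound $N_d$ from below
by exhibiting valleys.

\begin{definition}
A \emph{valley} of $\alpha$ of \emph{prominence} at least $\Delta>0$ is a
nonempty bounded open set $U$ with
$\sup_U f_\alpha\ge\max_{\partial U}f_\alpha+\Delta$. Its \emph{depth} is
$\sup_U f_\alpha$.
\end{definition}

\begin{lemma}\label{L:valley}
Suppose that $\alpha\in\borel_1(\real^d)$ has $n$ disjoint valleys of prominence
at least $\Delta$ and depth at least $H$.
\begin{itemize}
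\item[(a)] If $\Delta\ge2\eps$ and $W_1(\alpha,\beta)\le\eps$, then $\beta$ has
at least $n$ attractors of depth at least $\max\{H,\Delta\}-\eps$. In particular,
$n\le N_d(\eps)$.
\item[(b)] The hypothesis continues to hold when $\alpha$ is viewed as a measure
on $\real^{d'}$, $d'>d$.
\item[(c)] For each integer $K\ge1$, some measure in $\borel_1(\real^d)$ has $Kn$
disjoint valleys of prominence at least $\Delta/2K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{E:stability}, the maximum of $f_\beta$ on the closure of a valley
$U$ is not attained on $\partial U$, and it is at least
$\sup_Uf_\alpha-\eps$.

(b) The new depth function is $f_\alpha(x)e^{-\|x'\|^2/2}$. Replace $U$ by
$U\times\{\|x'\|<R\}$, with $R$ large.

(c) Average $K$ translates of $\alpha$. Place them so far apart that the
translated valleys are disjoint and that, on each of them, the other translates
contribute at most $\Delta/2K$ to the depth.
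\end{proof}

We also need the localization of $\alpha$ about a point $x$ and its second moment
tensor (cf.\ the covariance tensor fields of \cite{dmm}):
\[
d\nu_x(y)=\frac{e^{-\|x-y\|^2/2}}{f_\alpha(x)}\,d\alpha(y),\qquad
A_x=\int(y-x)\otimes(y-x)\,d\nu_x(y).
\]
Differentiation under the integral sign shows that
\begin{equation}\label{E:derivs}
\frac{\nabla f_\alpha(x)}{f_\alpha(x)}=\int(y-x)\,d\nu_x(y),\qquad
\frac{D^2f_\alpha(x)}{f_\alpha(x)}=A_x-I.
\end{equation}
Moreover,
\begin{equation}\label{E:trace}
\int e^{\|y-x\|^2/2}\,d\nu_x(y)=\frac1{f_\alpha(x)},\qquad\text{so}\qquad
\Tr A_x\le2\log\frac1{f_\alpha(x)}
\end{equation}
by Jensen's inequality. This estimate is familiar in empirical Bayes theory
(cf.\ \cite{jz}). It shows that the Hessian at a point of depth $h$ can be
degenerate in at most $2\log(1/h)$ directions. The next section exhibits a
distribution that uses nearly all of them.

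\section{A Distribution with Many Valleys}\label{S:example}

We begin with a distribution whose deepest points form a small sphere.

\begin{lemma}\label{L:sphere}
Let $d\ge3$, let $\mu$ be the uniform distribution on the sphere of radius
$\sqrt{d+1}$ about the origin of $\real^d$, and let $H=e^{-(d+1)/2}$. Write
$a=\|x\|^2/2$. Then
\begin{itemize}
\item[(a)] $f_\mu(x)\le H(1+1/32d^2)$ if $a\le1/32d$ or $a\ge3$;
\item[(b)] $f_\mu(x)\ge H(1+1/8d^2)$ if $a=1/4d$.
\end{itemize}
\end{lemma}

\begin{proof}
Expanding $e^{x\cdot y}$ and using the even moments of the sphere, we obtain
\[
\frac{f_\mu(x)}H=e^{-a}\sum_{j\ge0}\frac{a^j}{j!}\,c_j=\E\,c_X,\qquad
c_j=\prod_{i=0}^{j-1}\frac{d+1}{d+2i},
\]
where $X$ is a Poisson variable of mean $a$. We have $c_0=1$ and
$c_j\le c_1=1+1/d$ for all $j$. Hence $\E\,c_X\le1+a/d$, which proves (a) for
$a\le1/32d$. For $j\ge3$ we have $c_j\le c_3\le1-1/d$, the last inequality being
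equivalent to $2d^2-d-9\ge0$. If $a\ge3$, then
$\Pr(X\le2)\le8.5\,e^{-3}<1/2$, and so $\E\,c_X\le1$. For (b), the first two terms
of the series give
$\E\,c_X\ge(1-a)(1+a+a/d)\ge1+a/d-2a^2$.
\end{proof}

We break this sphere into isolated attractors by adding a \emph{homogeneous}
polynomial times a Gaussian to the depth function. By homogeneity, the sign of
the added term is constant along rays, so the valleys can be taken to be cones.

\begin{theorem}[Many valleys]\label{T:example}
For all integers $d\ge3$ and $k\ge1$, there is $\alpha\in\borel_1(\real^d)$ with
$k^{d-1}$ disjoint valleys of depth at least $e^{-(d+1)/2}$ and prominence at
least $e^{-d/2}(dk)^{-Ck}$.
\end{theorem}

\begin{proof}
Consider the homogeneous polynomial of degree $2k$
\[
P(x)=x_d^{2k}-\sum_{i=1}^{d-1}\prod_{j=1}^k(x_i-2jx_d)^2 .
\]
For $n\in\{1,\dots,k\}^{d-1}$, let
$\Omega_n=\{x:|x_i-2n_ix_d|<x_d\text{ for all }i<d\}$. These open cones are
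disjoint. At a nonzero point of $\partial\Omega_n$, some $x_i/x_d$ is an odd
integer. Therefore $P\le0$ on $\partial\Omega_n$. On the other hand, if $\theta_n$
is the unit vector in the direction of $(2n_1,\dots,2n_{d-1},1)$, then
\begin{equation}\label{E:axis}
P(\theta_n)\ge(4k^2d)^{-k}.
\end{equation}

Next we realize $P$ by a signed measure. Let $Z,Z'$ be independent standard
Gaussian vectors in $\real^d$, let $\gamma$ be the law of $Z/\sqrt d$, and set
\[
Q(y)=\E\,P\big((d+1)y+i\sqrt{d+1}\,Z'\big),\qquad d\lambda=Q\,d\gamma .
\]
The polynomial $Q$ is real because $Z'$ is symmetric. Completing the square,
\begin{align}
f_\lambda(x)&=(1+1/d)^{-d/2}\,e^{-d\|x\|^2/(2d+2)}\;
\E\,Q\Big(\frac x{d+1}+\frac Z{\sqrt{d+1}}\Big)\notag\\
&=(1+1/d)^{-d/2}\,e^{-d\|x\|^2/(2d+2)}\,P(x). \label{E:flambda}
\end{align}
Here we used $\E\,P(x+s(Z+iZ'))=P(x)$, which holds because the law of $Z+iZ'$ is
invariant under multiplication by complex numbers of modulus one.

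Since $|P(z)|\le d\,(3k\|z\|)^{2k}$ on $\cplx^d$, we have $|\lambda|\le\bar\lambda$,
where $\bar\lambda$ is the rotation invariant measure
\[
d\bar\lambda(y)=d\,(3k)^{2k}\;
\E\big((d+1)^2\|y\|^2+(d+1)\|Z'\|^2\big)^k\,d\gamma(y).
\]
Its total mass $m$ satisfies
\[
m\le d\,(18k^2d)^k\,\E\big(\|Z\|^2+\|Z'\|^2\big)^k
\le d\,(18k^2d)^k(2d+2k)^k\le(dk)^{Ck}.
\]
With $\mu$ and $H$ as in Lemma \ref{L:sphere}, put $\tau=H/(16d^2m)$ and
\[
\alpha=\big(\mu+\tau(\bar\lambda+\lambda)\big)/T,
\]
where $T\le1+1/8d^2$ is the normalizing constant. This is a probability measure
with finite first moment.

The function $g=f_\mu+\tau f_{\bar\lambda}$ is radial, and
$0\le\tau f_{\bar\lambda}\le H/16d^2$. By Lemma \ref{L:sphere}, its maximum $g_*$
is at least $H(1+1/8d^2)$ and is attained on a sphere whose radius satisfies
$1/16d\le r_0^2\le6$. Now $Tf_\alpha=g+\tau f_\lambda$. By \eqref{E:flambda},
$Tf_\alpha\le g_*$ on each $\partial\Omega_n$. The same bound holds outside a
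large ball, since $f_\alpha$ vanishes at infinity. By \eqref{E:axis} and
\eqref{E:flambda},
\[
Tf_\alpha(r_0\theta_n)\ge g_*+\tau\,e^{-7/2}\,(8kd)^{-2k}.
\]
Thus the intersections of the cones $\Omega_n$ with a large open ball are valleys
of depth at least $g_*/T\ge H$ and prominence at least
$\tau e^{-7/2}(8kd)^{-2k}/T\ge e^{-d/2}(dk)^{-Ck}$.
\end{proof}

The factor $(dk)^{-Ck}$ is negligible next to $e^{-d/2}$ when
$k=o(d/\log d)$. In that range the prominence is $e^{-(1/2+o(1))d}$, whereas the
number of valleys may be as large as $d^{(1-o(1))d}$.

\section{Removing Critical Points by Perturbation}\label{S:low}

To bound $N_d^*$, we perturb $\alpha$ at random and estimate the expected number
of critical points. The estimate comes from the following averaged form of
B\'ezout's theorem. Averaging over the target value is a classical device in the
transcendental B\'ezout problem \cite{carlson}, as is approximation by Taylor
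polynomials (cf.\ \cite{bppss}). We include a proof because we need explicit
dependence on the number of variables.

\begin{lemma}\label{L:bezout}
Let $S=(S_1,\dots,S_q)$ be holomorphic near the ball $\|z\|\le2r$ of $\cplx^q$ and
real at real points. Suppose that $|S_i|\le2^k$ on that ball, where $k\ge1$ is an
integer. Let $\xi$ be uniform on $[-1,1]^q$. Then the expected number of real
solutions of $S(u)=\xi$ with $\|u\|\le r$ is at most $(3k+2)^q$. Almost surely,
$DS$ is invertible at each of them.
\end{lemma}

\begin{proof}
The last claim is Sard's theorem. Let
$\Omega=\{u\in\real^q:\|u\|\le r,\ S(u)\in[-1,1]^q\}$. By the area formula, the
expected number of solutions is $2^{-q}\int_\Omega|\det DS|$.

Write $S_i=\sum_{n\ge k}P_{i,n}$, where $P_{i,k}$ is the Taylor polynomial of
degree $k$ at the origin and, for $n>k$, $P_{i,n}$ is the homogeneous term of
degree $n$. Cauchy's estimate on complex lines through the origin gives
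$|P_{i,n}|\le b_n:=2^{k-n}$ on $\Omega$ for $n>k$. Since $|S_i|\le1$ on $\Omega$,
it follows that $|P_{i,k}|\le b_k:=2$ there. The series of derivatives converges
absolutely on $\Omega$, so multilinearity of the determinant yields
\[
|\det DS|\le\sum_{n_1,\dots,n_q\ge k}|\det D(P_{1,n_1},\dots,P_{q,n_q})|.
\]
The polynomial map $(P_{1,n_1},\dots,P_{q,n_q})$ sends $\Omega$ into a box of
volume $\prod_i2b_{n_i}$. By B\'ezout's theorem, each regular value has at most
$\prod_in_i$ preimages. Applying the area formula to each term,
\[
2^{-q}\int_\Omega|\det DS|\le\Big(\sum_{n\ge k}nb_n\Big)^q=(2k+k+2)^q. \qedhere
\]
\end{proof}

We now describe the perturbation, which is used in both upper bounds. Let
$0<\eps\le h<1$ and $v\ge1$. Let $x_1,\dots,x_J$ be points with
$f_\alpha(x_j)\ge h/2$, and attach to each $x_j$ orthonormal vectors
$e_{j1},\dots,e_{jq}$. Denote by $\gamma^\pm_{ji}$ the Gaussian measure with mean
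$x_j\pm e_{ji}$ and covariance $(v-1)I$, which is a point mass if $v=1$. For
$\xi\in[-1,1]^q$, put
\[
\gamma_j(\xi)=\sum_{i=1}^q\Big(\frac{1+\xi_i}{2q}\,\gamma^+_{ji}
+\frac{1-\xi_i}{2q}\,\gamma^-_{ji}\Big).
\]
Take $\xi^1,\dots,\xi^J$ independent and uniform on $[-1,1]^q$, and define
\begin{equation}\label{E:beta}
\beta=\alpha+\frac{\eps^2}J\sum_{j=1}^Jf_\alpha(x_j)
\big(\gamma_j(\xi^j)-\nu_{x_j}\big).
\end{equation}
(If $J=0$, take $\beta=\alpha$.) Since $f_\alpha(x_j)\nu_{x_j}\le\alpha$, this is a
probability measure. Transporting each $\nu_{x_j}$ to $\gamma_j(\xi^j)$ through
$x_j$ and using \eqref{E:trace}, we get
\begin{equation}\label{E:cost}
|\beta-\alpha|(\real^d)\le2\eps^2,\qquad
W_1(\alpha,\beta)\le\eps^2\Big(\sqrt{2\log(2/h)}+\sqrt{1+(v-1)d}\Big).
\end{equation}
Let $\beta_j$ be the measure obtained from $\beta$ by setting $\xi^j=0$. It is
independent of $\xi^j$ and also satisfies \eqref{E:cost}. Because
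$f_{\gamma^\pm_{ji}}(x_j+z)=v^{-d/2}e^{-(z\mp e_{ji})\cdot(z\mp e_{ji})/2v}$, we
have
\begin{equation}\label{E:split}
f_\beta(x_j+z)=f_{\beta_j}(x_j+z)+c_j\,\phi_{\xi^j}(z),
\end{equation}
where, with $z_i=z\cdot e_{ji}$,
\[
\phi_\xi(z)=v\,e^{-z\cdot z/2v}\sum_{i=1}^q\xi_i\sinh(z_i/v),\qquad
c_j=\frac{\eps^2f_\alpha(x_j)\,e^{-1/2v}}{J\,q\,v^{1+d/2}} .
\]

\begin{theorem}[Upper bound in moderate dimensions]\label{T:low}
Let $L=\log(1/\eps)$ be larger than an absolute constant, and let $d\le2L$. Then
\[
N^*_d(\eps)\le\frac4\eps\,(CL\log L)^d .
\]
\end{theorem}

\begin{proof}
Fix $\alpha$ and put $r=2\sqrt{2\log(4/\eps)}$. If $f_\alpha(x)\ge\eps/2$, then the
closed ball of radius $r/2$ about $x$ has $\alpha$-measure at least $\eps/4$.
Hence a maximal subset $x_1,\dots,x_J$ of $\{f_\alpha\ge\eps/2\}$ with mutual
distances greater than $r$ has $J\le4/\eps$ points. The closed balls of radius
$r$ about them cover $\{f_\alpha\ge\eps/2\}$.

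Define $\beta$ by \eqref{E:beta} with $h=\eps$, $q=d$, $v=40r^2$ and the standard
basis at each $x_j$. By \eqref{E:cost}, $W_1(\alpha,\beta)\le C\eps^2L\le\eps$, and
every point with $f_\beta\ge\eps$ lies in one of the balls.

Fix $j$ and condition on $\beta_j$. We have $\nabla\phi_\xi(z)=\Phi(z)\xi$, where
\[
\Phi_{li}(z)=e^{-z\cdot z/2v}\big(\delta_{li}\cosh(z_i/v)-z_l\sinh(z_i/v)\big).
\]
If $\|z\|\le2r$, then $\|z\|^2\le v/10$. The matrix in parentheses is then within
$1/5$ of the identity in operator norm, so $\|\Phi(z)^{-1}\|\le2$. Set
\[
S(z)=-c_j^{-1}\Phi(z)^{-1}\nabla f_{\beta_j}(x_j+z).
\]
By \eqref{E:split}, $\nabla f_\beta(x_j+z)=c_j\Phi(z)(\xi^j-S(z))$. Thus critical
points of $f_\beta$ in the $j$th ball correspond to solutions of $S(z)=\xi^j$, and
they are nondegenerate exactly when $DS(z)$ is invertible. By \eqref{E:growth},
$\|S(z)\|\le4e^{4r^2}/c_j\le e^{CL\log L}$ for $\|z\|\le2r$.

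Lemma \ref{L:bezout} now bounds the expected number of critical points in the
$j$th ball by $(CL\log L)^d$ and shows that they are almost surely
nondegenerate. Summing over $j$ and choosing an outcome no worse than the mean
completes the proof.
\end{proof}

\section{A Dimension-Free Upper Bound}\label{S:high}

When $d$ is large, we use much smaller balls, on which all but about
$2\log(1/h)$ variables can be eliminated. We cannot afford to cover the whole set
$\{f_\alpha\ge h\}$ by such balls. The next lemma shows that the approximately
critical points are far easier to cover.

The idea is to learn an unknown critical point $x$ from independent samples of
$\nu_x$. The mean of $k$ samples locates $x$ with squared error $O(L/k)$, where
$e^{-L}$ is a lower bound on the depth. The next sample then carries only
$O(L/k)$ nats of information, so the total information is logarithmic in the
number of samples. Comparing cumulative information with metric entropy is a
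standard technique (cf.\ \cite{ho}). We use the chain rule, the convexity of
relative entropy and Fano's inequality, as found in \cite{ct}.

\begin{lemma}[Entropy of the critical set]\label{L:entropy}
Let $\alpha\in\borel_1(\real^d)$, $L\ge1$, and let $m\ge1$ be an integer. The set
\[
\Sigma=\big\{x\in\real^d:\ f_\alpha(x)\ge e^{-L},\
\|\nabla f_\alpha(x)\|\le f_\alpha(x)/\sqrt m\big\}
\]
can be covered by at most $(em)^{18L}$ closed balls of radius $\sqrt{24L/m}$
centered in $\Sigma$.
\end{lemma}

\begin{proof}
It suffices to bound the size $J$ of a finite subset of $\Sigma$ with mutual
distances greater than $\delta=\sqrt{24L/m}$. Let $X$ be uniform on such a set.
Given $X$, let $Y_1,\dots,Y_m$ be independent with law $\nu_X$, and let
$\bar Y_k$ be the mean of the first $k$. By \eqref{E:derivs} and \eqref{E:trace},
\begin{equation}\label{E:mse}
\E\|\bar Y_k-X\|^2\le\frac1m+\frac{2L}k\le\frac{3L}k,\qquad1\le k\le m.
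\end{equation}
For $x,x'\in\Sigma$, expanding $\|y-x'\|^2-\|y-x\|^2$ and using \eqref{E:derivs}
gives
\begin{align}
\KL(\nu_x\,\|\,\nu_{x'})
&=\frac{\|x-x'\|^2}2+\frac{\nabla f_\alpha(x)}{f_\alpha(x)}\cdot(x-x')
+\log\frac{f_\alpha(x')}{f_\alpha(x)}\notag\\
&\le\|x-x'\|^2+\frac1{2m}+\log\frac{f_\alpha(x')}{f_\alpha(x)} . \label{E:kl}
\end{align}

Fix $1\le k<m$. Let $X'$ be a conditionally independent copy of $X$ given
$Y_1,\dots,Y_k$. The conditional law of $Y_{k+1}$ given $Y_1,\dots,Y_k$ is the
conditional mean of $\nu_{X'}$. By convexity, the conditional mutual information
satisfies
\[
I(X;Y_{k+1}\mid Y_1,\dots,Y_k)\le\E\,\KL(\nu_X\,\|\,\nu_{X'}).
\]
The last term of \eqref{E:kl} has mean zero, since $X$ and $X'$ have the same
law. The conditional mean minimizes the mean squared error, so
\[
\E\|X-X'\|^2=2\,\E\big\|X-\E[X\mid Y_1,\dots,Y_k]\big\|^2\le6L/k
\]
by \eqref{E:mse}. Hence $I(X;Y_{k+1}\mid Y_1,\dots,Y_k)\le7L/k$. For the first
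sample, $I(X;Y_1)\le\E\,\KL(\nu_X\,\|\,\alpha)\le L$, because
$d\nu_x/d\alpha\le e^L$. The chain rule gives
\[
I(X;Y_1,\dots,Y_m)\le L+\sum_{k=1}^{m-1}\frac{7L}k\le8L(1+\log m).
\]
By \eqref{E:mse} and Markov's inequality, $\|\bar Y_m-X\|\le\delta/2$ with
probability at least $1/2$. In that event $X$ is the point of the set nearest to
$\bar Y_m$. Fano's inequality therefore yields
$\frac12\log J\le8L(1+\log m)+\log2$, and so $\log J\le18L(1+\log m)$.
\end{proof}

\begin{theorem}[Upper bound in all dimensions]\label{T:high}
There are absolute constants $h_0>0$ and $C$ with the following property. Let
$0<\eps\le h\le h_0$, $L=\log(1/h)$ and $M=\log(1/\eps)$. Then, for every $d$,
\[
N^*_d(h,\eps)\le L^{CL}\,M^{2L+1}.
\]
\end{theorem}

\begin{proof}
Throughout the proof, $L$ is larger than an absolute constant. Fix $\alpha$, write
$f=f_\alpha$, and set
\[
q=\min\{d,\lfloor2L\rfloor+1\},\qquad m=\lceil L^{12}\rceil,\qquad
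r=L^{-3},\qquad\delta=L^{-5}.
\]

\emph{The perturbation.}
Let $\Sigma$ be the set of Lemma \ref{L:entropy}, with $L+1/4$ in place of $L$. It
is covered by closed balls of radius $\delta$ about points
$x_1,\dots,x_J\in\Sigma$, where $J\le L^{CL}$. Let $e_{j1},\dots,e_{jq}$ be
orthonormal eigenvectors of $A_{x_j}$ for its $q$ largest eigenvalues. Define
$\beta$ by \eqref{E:beta} with $v=1$. By \eqref{E:cost}, $W_1(\alpha,\beta)\le\eps$.

If $x$ is a critical point of $f_\beta$ with $f_\beta(x)\ge h$, then
\eqref{E:growth} and \eqref{E:cost} give $f(x)\ge h-2h^2$ and
$\|\nabla f(x)\|\le4h^2$. Thus $x\in\Sigma$, and it is enough to count the critical
points of $f_\beta$ in each of the $J$ balls.

Fix $j$ and condition on $\beta_j$. Write $A=A_{x_j}$, and let $E$ be the span of
$e_{j1},\dots,e_{jq}$, which we identify with $\real^q$. By \eqref{E:trace},
$\Tr A\le2L+1/2$. If $E\ne\real^d$, every eigenvalue of $A$ on $E^\perp$ is
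therefore at most
\[
\frac{2L+1/2}{q+1}\le1-\frac1{4L+2}.
\]
Let $T$ be the linear map that equals $I$ on $E$ and $A-I$ on $E^\perp$. Then
\begin{equation}\label{E:linear}
\|T^{-1}\|\le5L,\qquad\|A-I\|\le3L.
\end{equation}

\emph{The gradient is almost linear.}
Put $\sigma=c_j/f(x_j)=\eps^2/(Jq\sqrt e)$ and $s=\sigma\xi^j\in E$. By
\eqref{E:split}, $\nabla f_\beta(x_j+z)=f(x_j)\,\Psi(z,s)$, where
\[
\Psi(z,s)=\frac{\nabla f(x_j+z)}{f(x_j)}
+\frac{\nabla f_{\beta_j-\alpha}(x_j+z)}{f(x_j)}+\nabla\phi_s(z).
\]
We regard $\Psi$ as a holomorphic function of $z\in\cplx^d$ and of $s$ in the
complexification of $E$, and we estimate its three terms in turn. The Cauchy
estimates below are for operator norms. They are obtained on complex lines, so
their constants do not depend on $d$.

For real $a$, we have $a\cdot w\le L\|a\|^2/2+\|w\|^2/2L$. Together with
\eqref{E:trace} and Jensen's inequality, this gives
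\[
\frac{f(x_j+a)}{f(x_j)}\le\int e^{a\cdot(y-x_j)}\,d\nu_{x_j}(y)
\le e^{L\|a\|^2/2}\,f(x_j)^{-1/L}.
\]
By \eqref{E:growth}, $|f(x_j+z)|\le Cf(x_j)$ for complex $z$ with
$\|z\|\le L^{-1/2}$. Hence $\|D^3f(x_j+z)\|\le CL^{3/2}f(x_j)$ for $\|z\|\le2r$. At
$z=0$, the first term of $\Psi$ has norm at most $L^{-6}$ and derivative $A-I$.

By \eqref{E:growth} and \eqref{E:cost}, the second term is at most
$C\eps^2/h\le Ch$ for $\|z\|\le1$. The same bound holds for its derivative on
$\|z\|\le1/2$.

The function $\phi_s$ is linear in $s$ and satisfies $\nabla\phi_s(0)=s$. By the
Cauchy--Schwarz inequality, $|\phi_s(z)|\le C\|s\|$ for $\|z\|\le1$. Hence
$\|D^2\phi_s(z)\|\le C\|s\|$ for $\|z\|\le1/2$.

It follows that $\Psi(z,s)=(A-I)z+s+R(z,s)$, where
\begin{equation}\label{E:remainder}
\|R(0,0)\|\le2L^{-6},\qquad
\|DR(z,s)\|\le CL^{-3/2}\quad\text{for }\|z\|\le2r,\ \|s\|\le r.
\end{equation}

\emph{Elimination of variables.}
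Write $z=u+w$ with $u\in E$ and $w\in E^\perp$, both complexified, and put
$p=s+w$. Since $(A-I)u\in E$, the equation $\Psi(z,s)=0$ is equivalent to
\begin{equation}\label{E:fixed}
p=-(A-I)u-T^{-1}R(u+w,s).
\end{equation}
Let $\|u\|<3\delta$. By \eqref{E:linear} and \eqref{E:remainder}, the right side
has derivative in $p$ of norm at most $CL^{-1/2}\le1/2$ on the ball $\|p\|\le r$.
At $p=0$ it has norm at most $CL^{-4}\le r/2$. It is therefore a contraction of
that ball. Write its unique fixed point as $S(u)+W(u)$, with components in $E$
and $E^\perp$. Being a uniform limit of iterates, the fixed point is holomorphic in
$u$ and real for real $u$. Also $\|S(u)\|\le r\le1$.

Let $x_j+u+w$ be a critical point of $f_\beta$ in the $j$th ball. Then
$\|s+w\|\le\eps^2+\delta\le r$, so $s=S(u)$ and $w=W(u)$. Thus distinct critical
points give distinct real solutions of
\[
\sigma^{-1}S(u)=\xi^j,\qquad\|u\|\le\delta .
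\]
Suppose that the Hessian at such a point annihilates a nonzero vector
$\dot u+\dot w$. Then $(\dot u,\dot w,\dot s=0)$ solves the linearization of
\eqref{E:fixed}. For given $\dot u$, the only solution of that linearization is
$\dot s=DS(u)\dot u$, $\dot w=DW(u)\dot u$. Hence $\dot u\ne0$ and
$DS(u)\dot u=0$. So the critical point is nondegenerate whenever $DS(u)$ is
invertible.

\emph{Counting.}
The map $\sigma^{-1}S$ does not depend on $\xi^j$, and it is bounded by $2^k$ with
$k\le C(M+L\log L)\le CM\log L$. By Lemma \ref{L:bezout}, the expected number of
critical points in the $j$th ball is at most $(CM\log L)^q$, and they are almost
surely nondegenerate. Summing over $j$, some outcome has at most
\[
J\,(CM\log L)^{2L+1}\le L^{CL}M^{2L+1}
\]
critical points of depth at least $h$, all nondegenerate.
\end{proof}

\section{The Number of Robust Attractors}\label{S:count}

\subsection{Matching Bounds}

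\begin{theorem}[Number of robust attractors]\label{T:main}
Let $L=\log(1/\eps)$. As $\eps\to0$, uniformly in $d$:
\begin{itemize}
\item[(a)] if $d\le2L$, then $\log N_d(\eps)=(1+o(1))(L+d\log L)$;
\item[(b)] if $d>2L$, then $(2-o(1))L\log L\le\log N_d(\eps)\le CL\log L$.
\end{itemize}
The same estimates hold for $N^*_d(\eps)$, and for the largest number of disjoint
valleys of prominence at least $2\eps$ of a measure in $\borel_1(\real^d)$.
\end{theorem}

\begin{proof}
By Lemma \ref{L:valley}(a), the number of valleys is at most
$N_d(\eps)\le N_d^*(\eps)$. The upper bounds follow from Theorem \ref{T:low} and
from Theorem \ref{T:high} with $h=\eps$. It remains to construct valleys.

For $d\le2$, a point mass has a valley of prominence at least $1/2$. Lemma
\ref{L:valley}(c) then gives $\lfloor1/8\eps\rfloor$ valleys of prominence at least
$2\eps$, which suffices.

For $d\ge3$, take $k=\lfloor L/\log^2L\rfloor$. In any dimension $3\le d'\le2L$,
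Theorem \ref{T:example} gives $k^{d'-1}$ valleys of prominence at least
\[
\Delta=\exp(-d'/2-C_1L/\log L),
\]
where $C_1$ is an absolute constant. Choose
\[
d'=\min\big\{d,\ \lfloor2L-2(C_1+1)L/\log L\rfloor\big\}
=(1-o(1))\min\{d,2L\}.
\]
Then $\Delta/\eps\ge e^{L/\log L}\ge4$. Apply Lemma \ref{L:valley}(b), and then
Lemma \ref{L:valley}(c) with $K=\lfloor\Delta/4\eps\rfloor$. This produces
$Kk^{d'-1}$ disjoint valleys in $\real^d$ of prominence at least $2\eps$, and
\[
\log\big(Kk^{d'-1}\big)\ge L-\frac{d'}2-O\Big(\frac L{\log L}\Big)+(d'-1)\log k
=(1-o(1))(L+d'\log L). \qedhere
\]
\end{proof}

In particular, $N_d(\eps)=\eps^{-1+o(1)}$ if and only if $d=o(L/\log L)$, and
$N_d(\eps)$ is bounded by a power of $1/\eps$ if and only if $d=O(L/\log L)$.

At a fixed depth, Theorem \ref{T:example} shows that the number of attractors is
unbounded, already in $\real^3$. The next result says how quickly they appear as
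the noise level decreases. It also shows that the coefficient $2$ in the exponent
of Theorem \ref{T:high} cannot be lowered.

\begin{theorem}[Attractors of fixed depth]\label{T:fixed}
Fix $h\le h_0$, for a small enough absolute constant $h_0$, and let
$L=\log(1/h)$. For all $d\ge2L$ and all $M=\log(1/\eps)$ large enough in terms of
$h$,
\[
\Big(\frac{cM}{\log M}\Big)^{2L-3}\le N_d(h,\eps)\le N_d^*(h,\eps)
\le L^{CL}M^{2L+1}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{T:high}. For the lower bound, apply Theorem
\ref{T:example} in dimension $d'=\lceil2L\rceil-2$, with
$k=\lceil cM/\log M\rceil$. The valleys have depth at least
$e^{-(d'+1)/2}>h$. If $c$ is small and $M$ is large, their prominence is at least
$e^{-d'/2}\sqrt\eps\ge2\eps$. For small $\eps$, parts (b) and (a) of Lemma
\ref{L:valley} give $N_d(h,\eps)\ge k^{d'-1}$, and $d'-1\ge2L-3$.
\end{proof}

\subsection{Finite Samples}

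The valleys of Theorem \ref{T:main} are prominent enough to be seen in a sample
whose size is much smaller than their number. Let $\alpha_n$ denote the empirical
measure of $n$ independent draws from $\alpha$.

\begin{corollary}\label{C:sample}
For large $n$, there are a distribution $\alpha$ in dimension
$\lceil\log n\rceil$ and $n^{(1-o(1))\log\log n}$ fixed disjoint open sets with the
following property. With probability at least $1-4/\log^2n$, all of them are
valleys of $\alpha_n$ of prominence at least $n^{-1/2}\log n$. Conversely, no data
set in any dimension has more than $n^{C\log\log n}$ disjoint valleys of
prominence at least $1/n$.
\end{corollary}

\begin{proof}
We may write $e^{-\|x-y\|^2/2}=\langle\psi(x),\psi(y)\rangle$, where $\psi$ is the
diffusion map into $L^2(\real^d)$, normalized to have unit norm. By the
Cauchy--Schwarz inequality,
\[
\E\sup_x|f_{\alpha_n}(x)-f_\alpha(x)|^2
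\le\E\Big\|\int\psi\,d(\alpha_n-\alpha)\Big\|^2\le\frac1n .
\]
Take $\eps=n^{-1/2}\log n$, and let $\alpha$ have the valleys of prominence $2\eps$
given by Theorem \ref{T:main}(b). With probability at least $1-4/n\eps^2$, the
supremum above is at most $\eps^2/4$, and each valley keeps prominence at least
$\eps$. The converse is Theorem \ref{T:main} with $\eps=1/2n$.
\end{proof}

\subsection{Sublevel Sets}

The homology of sublevel sets of Fr\'echet functions has also been proposed as a
data descriptor \cite{hmm}. The sublevel sets of $V_\alpha$ are the superlevel
sets of $f_\alpha$. Since $N_d^*$ counts critical points of every index, it bounds
the features of these sets in all degrees.

\begin{corollary}
For small $\eps$, every $d$, every $\alpha\in\borel_1(\real^d)$ and every $s>0$, the
map on total homology, with coefficients in a field,
\[
H_*(\{f_\alpha\ge s+2\eps\})\longrightarrow H_*(\{f_\alpha\ge s\})
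\]
has rank at most $N^*_d(\eps)\le\eps^{-C\log\log(1/\eps)}$.
\end{corollary}

\begin{proof}
Choose $\beta$ attaining the minimum in the definition of $N^*_d(\eps)$ for
$\alpha$, and choose a regular value $s'$ of $f_\beta$ slightly above $s+\eps$. By
\eqref{E:stability}, the map factors through the homology of the compact set
$\{f_\beta\ge s'\}$. The Morse inequalities bound the total Betti number of that
set by the number of critical points in it.
\end{proof}

\section{Concluding Remarks}\label{S:remarks}

We measured the resolving power of Euclidean diffusion Fr\'echet functions at a
single scale by counting the attractors that withstand Wasserstein noise. In the
worst case, the count is governed by mass in low dimensions, gains a factor
$(\log(1/\eps))^{1+o(1)}$ per dimension up to $d=2\log(1/\eps)$, and has
logarithm of the same order in all higher dimensions. The extremal examples owe
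their valleys to the stability estimate of \cite{dlkm} alone. Thus a sharper
stability theorem could not certify attractors in a number of larger logarithmic
order. The examples also suggest caution in interpretation. A stable attractor
need not correspond to a separate portion of the data, since by Corollary
\ref{C:sample} reproducible attractors can vastly outnumber the data points.

We have not determined the leading constant in Theorem \ref{T:main}(b). The
trace bound \eqref{E:trace} and Theorem \ref{T:fixed} suggest that it is $2$, so
that \eqref{E:main1} would hold in every dimension with $d$ replaced by
$\min\{d,2L\}$. Our proof loses a constant factor because it counts the critical
points in each small ball separately. The corresponding problem for diffusion
Fr\'echet vectors on networks is not addressed here.

\end{document}
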